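\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{R_{\rm ad}}
\newcommand{\Rna}{R_{\rm na}}
\newcommand{\Rlin}{R_{\rm lin}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Removing Adaptivity from Worst-case Estimation\\ via Two Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
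\maketitle

\begin{abstract}
Surveys and active learning algorithms often use the values seen so far to decide what to observe next. We determine how much this adaptivity can reduce the worst-case mean squared error when estimating a linear function of a finite population, under arbitrary constraints on the sample. The values may be bounded or, more generally, lie in an orthosymmetric quadratically convex set. We prove that every adaptive strategy is matched, up to a factor of $80$ in risk, by a weighted sum of the values in two independent nonadaptive samples. Thus, for every subadditive sampling cost, doubling the budget removes the need for both adaptivity and nonlinear estimation. The second sample is necessary. For the mean of $n$ bounded values, the largest ratio between the optimal nonadaptive and adaptive risks under the same constraint is $\Theta(\log n)$, and no budget increase by a factor below two makes it bounded. The results also give a comparison between adaptive and nonadaptive active least squares regression that holds on every pool of features.
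\end{abstract}

\section{Introduction}

In many learning problems little can be assumed about the data values, while the process that selects the observations is known or controlled. \citet{cvv} proposed a framework for such problems. The population values are bounded but otherwise arbitrary, the sample is random, and an estimator is judged by its largest expected squared error. They gave a semidefinite program that approximates the best \emph{semilinear} estimator, a weighted sum of the observed values whose weights depend only on the sampled indices. They conjectured that semilinear estimators lose only a constant factor against all estimators, and asked how the framework should guide the design of data collection. \citet{browncohen} gave faster algorithms and treated $\ell_2$-bounded values. Minimax questions of the same kind have recently been studied for surveys and randomized experiments \citep{aronow,hull,kandiros,sudijono}.

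In the framework of \citet{cvv} the sample is drawn without looking at the values. An investigator who controls the collection can do more, for example by letting a pilot sample direct the rest of the budget. This raises a stronger question than their conjecture. How much does the best nonadaptive semilinear strategy lose against a competitor that both samples adaptively and estimates nonlinearly?

This is a case of the adaption problem of information-based complexity \citep{novak}. For deterministic algorithms, adaptivity does not help to estimate a linear functional on a convex symmetric class \citep{bakhvalov}. The randomized problem stayed open until \citet{heinrich1,heinrich2} found polynomial separations. His separation for scalar means uses mixed-norm classes whose members can have tall, rare spikes. \citet{knu} bound the possible gain when arbitrary linear measurements are allowed. For bounded values observed one at a time under a general sampling constraint, we know of no earlier comparison with a universal constant and of no unbounded separation.

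In this paper, we answer the question in two parts. First, two independent nonadaptive samples and a semilinear estimator match any adaptive strategy up to a factor of $80$. The factor does not depend on the population size, the dimension of the target, the constraint or the number of adaptive rounds. Second, if only one sample is allowed, the worst-case gap is exactly logarithmic. The logarithmic gain is achieved with two phases of sampling and holds against all nonadaptive estimators, linear or not.

Section~\ref{sec:setup} defines the strategies and their risks. Section~\ref{sec:re} states the assumption on the population and shows how a Gaussian random-effects model extracts linear weights from an adaptive strategy. Section~\ref{sec:upper} contains the two comparisons, and Section~\ref{sec:lower} shows that they are sharp. Section~\ref{sec:reg} treats active regression. All proofs are in the Appendix.

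\section{Worst-case Estimation under Adaptive and Nonadaptive Sampling}\label{sec:setup}

A population is a vector $x$ in a known set $\cX\subset\R^n$. The target is $Bx$, for a known matrix $B\in\R^{q\times n}$. The basic example is the \emph{bounded mean problem}, in which $\cX=[-1,1]^n$ and $Bx=n^{-1}\sum_i x_i$. We write $[n]=\{1,\dots,n\}$. Norms are Euclidean and logarithms are natural.

An \emph{adaptive strategy} draws a random seed $U$ and observes coordinates of $x$ one at a time. The next index, the decision to stop and the final estimate $\hat\theta$ are measurable functions of $U$ and the values observed so far. The set $A\subseteq[n]$ of observed indices is the \emph{sample}. The risk of the strategy is
\[
\sup_{x\in\cX}\E\|\hat\theta-Bx\|^2 .
\]
The strategy is \emph{nonadaptive} if $A$ depends only on $U$. It is \emph{semilinear} if it is nonadaptive and $\hat\theta=W(A)x$, where the matrix $W(A)$ is \emph{supported on} $A$, meaning that its columns outside $A$ vanish.

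A sampling constraint is a nonempty family $\cA$ of subsets of $[n]$. A strategy is feasible if $A\in\cA$ for every population and seed. The infima of the risk over feasible adaptive, nonadaptive and semilinear strategies are denoted by
\[
\Rad(\cA)\le\Rna(\cA)\le\Rlin(\cA),
\]
respectively. The constraint that permits two feasible samples is
\[
\cA^{(2)}=\{A\cup A':A,A'\in\cA\}.
\]

Many constraints come from a cost function $c\ge0$ and a budget $\beta$, through $\cA_\beta=\{A:c(A)\le\beta\}$. The cost is \emph{subadditive} if $c(\emptyset)=0$ and $c(A\cup A')\le c(A)+c(A')$ for all $A,A'$. Examples are the sample size, a sum of unit prices, the number of clusters visited, and the length of a shortest tour from a depot through the sampled sites.

\section{Random-effects Populations and the Assumption on the Values}\label{sec:re}

\subsection{The Class of Populations}

We use the condition under which \citet{dlm} compared linear and nonlinear estimators in the Gaussian sequence model. It is in force throughout the paper.

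\begin{assumption}[Quadratically Convex Class]\label{as:qc}
There is a nonempty compact convex set $\cC\subset[0,\infty)^n$, closed under decreasing coordinates towards zero, such that
\[
\cX=\{x\in\R^n:(x_1^2,\dots,x_n^2)\in\cC\}.
\]
\end{assumption}

The assumption covers the cube, boxes with unequal sides, weighted $\ell_p$ balls with $p\ge2$, and their intersections. Define
\[
\cV=\{V\succeq0:(V_{11},\dots,V_{nn})\in\cC\},
\qquad
\Gamma=\max_{V\in\cV}\tr(BVB^\top).
\]
The set $\cV$ is compact and convex, and it contains $xx^\top$ for every $x\in\cX$. The estimate $0$ therefore has risk at most $\Gamma$. In the bounded mean problem, $\Gamma=1$.

\subsection{Linear Weights from an Adaptive Strategy}

If the population is Gaussian, the best estimate of $Bx$ is linear in the observations, and its conditional variance does not depend on their values. This fact underlies the average-case theory of adaptive information \citep{tww}. However, a Gaussian population must be clipped to lie in $\cX$, and an adaptive strategy can seek out the places where clipping occurred.

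The next proposition describes what survives. We run the strategy once, on a sum of $J$ independent Gaussian random effects clipped at different levels. From the single resulting sample we obtain one matrix of weights for each level.

\begin{proposition}[Simultaneous Linearization]\label{pr:lin}
Consider an adaptive strategy with risk at most $R$. Let $\varepsilon>0$, and let $a_1,L_1,\dots,a_J,L_J$ be positive numbers with $\sum_l a_lL_l\le1$. There is a random tuple $(A,D_1,W_1,\dots,D_J,W_J)$ with the following properties.
\begin{enumerate}
\item For some distribution $\nu$ on $\cX$, the set $A$ has the law of the sample that the strategy draws on a population from $\nu$. Each $W_l$ is a bounded random $q\times n$ matrix supported on $A$.
\item Each $D_l$ is diagonal with entries in $[0,1]$, and for every $i$,
\[
\E\{1-(D_l)_{ii}\}^2\le e^{-L_l^2/2}.
\]
\item The matrices $H_l=BD_l-W_l$ satisfy
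\[
\sum_{l=1}^J a_l^2\,\E\tr(H_lV_lH_l^\top)\le R+\varepsilon
\qquad\text{for all }V_1,\dots,V_J\in\cV .
\]
\end{enumerate}
\end{proposition}

Thus $W_lx$ estimates the damped target $BD_lx$, uniformly over $x\in\cX$. Raising the clipping level brings $D_l$ closer to the identity, but it forces $a_l$ to be smaller and so weakens the error bound.

\section{Comparison of Adaptive and Semilinear Risks}\label{sec:upper}

\subsection{Two Samples}

We can now state the main result.

\begin{theorem}[Two Nonadaptive Samples Suffice]\label{th:two}
Consider an adaptive strategy with risk at most $R$, where $R>0$. There is a distribution $\nu$ on $\cX$ with the following property. Let $A$ and $A'$ be the samples from two independent runs of the strategy on two independent synthetic populations drawn from $\nu$. Then some semilinear strategy with sample $A\cup A'$ has risk at most $80R$. In particular, for every sampling constraint $\cA$,
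\[
\Rlin(\cA^{(2)})\le80\,\Rad(\cA).
\]
\end{theorem}

The true population plays no part in choosing $A$ and $A'$. Since both come from runs of the given strategy, they also obey any restriction that it obeys on the order of observation.

To see why a second run helps, suppose we tried to undo the damping by using $W_lD_l^{-1}$. The error would be $H_lD_l^{-1}x$. Proposition~\ref{pr:lin} does not control this, because $D_l$ and $H_l$ are dependent. It does control $H_lYx$ when the diagonal matrix $Y$ comes from an independent run. We therefore let each run fill in the part of the target that the other has damped, using a telescoping sum over the levels as in multilevel Monte Carlo \citep{giles}. The part that remains at level $l$ shrinks much faster than the error bound at that level grows.

\begin{corollary}[Doubling the Budget]\label{cor:budget}
For every subadditive cost and every $\beta\ge0$,
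\[
\Rlin(\cA_{2\beta})\le80\,\Rad(\cA_\beta).
\]
The same comparison holds when the budget bounds the worst-case expected cost.
\end{corollary}

Adaptivity therefore cannot improve a polynomial rate of convergence in the budget, even by a logarithmic factor. Moreover, if doubling the budget reduces $\Rlin$ by at most a factor $K$, then adaptivity gains at most a factor $80K$ at the original budget. The separation of \citet{heinrich2} shows that Assumption~\ref{as:qc} cannot be weakened to convexity and symmetry.

\subsection{One Sample}

Sometimes a second sample cannot be taken. In a randomized experiment, for example, $x$ lists the potential outcomes, and $\cA$ lists the sets of outcomes that one assignment can reveal. A single clipping level gives the following bound.

\begin{theorem}[Comparison under the Same Constraint]\label{th:one}
Let $R=\Rad(\cA)$. If $R>0$, then
\[
\Rlin(\cA)\le R\left\{1+\sqrt{2\log(\Gamma/R)}\right\}^2 .
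\]
If $R=0$, then $\Rlin(\cA)=0$.
\end{theorem}

The logarithm comes from fitting a Gaussian prior into $\cX$. The same device produces the logarithmic factor in the comparison of linear and nonlinear recovery by \citet{jn}, where the observation scheme is fixed. We show next that in the adaptive problem this loss cannot be avoided.

\section{Necessity of the Second Sample}\label{sec:lower}

This section concerns the bounded mean problem.

\subsection{A Hierarchical Sampling Cost}

Fix an integer $k\ge2$, and put
\[
m=8k^22^k,\qquad h=4k2^k .
\]
Let $n\ge(m+2)h$. The population contains $m+2$ disjoint \emph{regions} of $h$ units each. The remaining units are free to observe. Each region is halved repeatedly, so that at level $j=0,\dots,k$ it consists of $2^j$ \emph{blocks} of size $h2^{-j}\ge4k$. Let $\cB$ be the set of all blocks at levels $1,\dots,k$, and define
\[
c(A)=\sum_{v\in\cB}\frac{|v|^2}{h^2}\min\left\{\frac{|A\cap v|}{2k},\,1\right\}.
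\]
Each block charges for its first $2k$ observations only. This cost is monotone and submodular, because it is a sum of nondecreasing concave functions of cardinalities. Let $\cA^*$ be the constraint given by the budget $c([n])-1/2$. Then $A\in\cA^*$ if and only if
\begin{equation}\label{eq:saving}
\sum_{v\in\cB}\frac{|v|^2}{h^2}\left(1-\frac{|A\cap v|}{2k}\right)_+\ge\frac12 .
\end{equation}
A feasible strategy must leave some blocks almost unobserved, but it may choose which ones.

\begin{proposition}[Nonadaptive Risk]\label{pr:na}
We have $\Rna(\cA^*)\ge(h/n)^2/(151k)$. The bound holds even if the population is restricted to $\{-1,1\}^n$.
\end{proposition}

\begin{proposition}[Adaptive Risk]\label{pr:ad}
There is a feasible strategy with two phases of sampling whose estimate is unbiased and whose risk is at most $964(h/n)^2/k^2$.
\end{proposition}

The construction builds on selective prediction \citep{drucker,qv}. There, one half of a random dyadic block is used to predict the other half. Telescoping the squared block means over $k$ levels bounds the mean squared error by $O(1/k)$, and a tree-structured prior shows that this order is optimal.

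Our additional step is a pilot sample of $k$ units. It retains a block of mean $\mu$ with probability $\{(3+\mu)/4\}^k$. The second derivative of this function is of order $k^2$ times its value. Telescoping it in place of $\mu^2$ shows that the two halves of a retained block have means that differ by $O(1/k)$ in a weighted root mean square sense. This holds although $k$ observations estimate a single mean only to accuracy of order $1/\sqrt{k}$.

\subsection{The Largest Gain from Adaptivity}

\begin{theorem}[Exact Order of the Adaptivity Gap]\label{th:gap}
In the bounded mean problem with $n\ge e^{18}$,
\[
10^{-6}\log n\;\le\;\max_{\cA}\frac{\Rna(\cA)}{\Rad(\cA)}
\;\le\;\max_{\cA}\frac{\Rlin(\cA)}{\Rad(\cA)}
\;\le\;\bigl(1+2\sqrt{\log n}\bigr)^2 ,
\]
where the maxima are over all constraints with $[n]\notin\cA$. Moreover, there is a sequence of constraints along which $0<\Rad\to0$ and
\[
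\Rna\ge\tfrac12\,10^{-6}\,\Rad\log(1/\Rad).
\]
\end{theorem}

Theorem~\ref{th:one} is therefore sharp up to a constant factor. The factor two in the budget of Corollary~\ref{cor:budget} is exactly optimal.

\begin{corollary}[Optimality of Doubling]\label{cor:sharp}
For every $\alpha\in[1,2)$ and every $C>0$, there is a bounded mean problem with a monotone subadditive cost and a budget $\beta$ such that $\Rna(\cA_{\alpha\beta})>C\,\Rad(\cA_\beta)$.
\end{corollary}

\section{Pool-based Active Regression}\label{sec:reg}

A learner is given a feature matrix $\Phi\in\R^{n\times d}$ and pays to see entries of a label vector $x\in\cX$. No linear model is assumed. The excess loss of a coefficient vector $\omega$ is
\[
\frac1n\|\Phi\omega-x\|^2-\min_{\omega'}\frac1n\|\Phi\omega'-x\|^2 .
\]
Under a relative error criterion, \citet{cp} showed that queries chosen without seeing any label attain the optimal label complexity in the worst case over the features. A result of that form leaves room for adaptivity to help on particular pools, or when labels have unequal or shared costs. For the worst-case excess loss over $\cX$, the next corollary limits any such gain to constant factors.

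\begin{corollary}[Active Regression on Every Pool]\label{cor:reg}
Fix $\Phi$, a subadditive labeling cost and $\varepsilon>0$. Suppose an adaptive learner spends at most $\beta$ and has expected excess loss at most $\varepsilon$ for every $x\in\cX$. Then there is a nonadaptive learner, linear in the observed labels, that spends at most $2\beta$ and has expected excess loss at most $80\varepsilon$ for every $x\in\cX$.
\end{corollary}

\section{Discussion}

We have determined, up to constant factors, the worst-case value of adaptive sampling for linear targets over quadratically convex classes. Under an unchanged constraint, adaptivity can save a logarithmic factor in risk and no more. Against two nonadaptive samples it saves at most a constant. A large gain is thus possible only when the semilinear risk falls steeply as the budget doubles, as it does in Section~\ref{sec:lower}, where the budget nearly pays for a census.

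The distribution $\nu$ in Theorem~\ref{th:two} comes from a minimax argument, and we do not give an efficient way to compute it. Once the design is given as an explicit list, the algorithm of \citet{cvv} finds weights for the bounded mean problem whose risk is within a factor $\pi/2$ of the best semilinear ones. We have not optimized the numerical constants. It remains to be seen whether the two-sample comparison extends to observations with noise.

\appendix
\section{Appendix}

We write $[t]_b=\max\{-b,\min(t,b)\}$ for clipping at a level $b\ge0$. Lemmas~\ref{lem:stop}--\ref{lem:mult} are stated and proved in Section~\ref{sec:lemmas}. They do not depend on any other result of the paper.

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{pr:lin}]
We first construct a tuple that satisfies property~3 for one given choice of $V_1,\dots,V_J$, and then mix such tuples.

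\medskip\noindent\emph{Step 1: the synthetic population.}
Fix $V_1,\dots,V_J\in\cV$ and put $\sigma_{li}^2=(V_l)_{ii}$. Let $g_l\sim N(0,V_l)$, $l=1,\dots,J$, be independent of each other and of the seed $U$. Define
\[
z_{li}=[g_{li}]_{L_l\sigma_{li}},\qquad \xi=\sum_{l=1}^Ja_lz_l .
\]
By the Cauchy--Schwarz inequality and $\sum_la_lL_l\le1$,
\[
\xi_i^2\le\Bigl(\sum_la_lL_l\sigma_{li}\Bigr)^2\le\sum_la_lL_l\sigma_{li}^2 .
\]
As a vector indexed by $i$, the right side is a convex combination of $0$ and the diagonals of the $V_l$, so it lies in $\cC$. Hence $\xi\in\cX$. Run the strategy on $\xi$, and let $A$ be its sample.

\medskip\noindent\emph{Step 2: the weights.}
For a deterministic set $S\subseteq[n]$, let $\cF_S$ be generated by $U$ and $\{g_{li}:l\le J,\ i\in S\}$. By Gaussian regression, there is a deterministic $n\times n$ matrix $K_{l,S}$ supported on $S$ with $\E(g_l\mid\cF_S)=K_{l,S}\,g_l$. The residuals $(I-K_{l,S})g_l$, $l\le J$, are centered Gaussian vectors, independent of each other and of $\cF_S$. Their covariance matrices are
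\[
\Sigma_{l,S}=(I-K_{l,S})V_l(I-K_{l,S})^\top .
\]
Let $D_{l,S}$ be the diagonal matrix with entries $\PP(|g_{li}|\le L_l\sigma_{li}\mid\cF_S)$. Set
\[
D_l=D_{l,A},\qquad W_l=BD_lK_{l,A},\qquad\text{so that}\qquad H_l=BD_l(I-K_{l,A}).
\]
The matrix $W_l$ is supported on $A$, and it is bounded because there are finitely many sets $S$. This gives property~1.

By Lemma~\ref{lem:stop}, $\{A=S\}\in\cF_S$. Therefore
\begin{align*}
\E\{1-(D_l)_{ii}\}
&=\sum_S\E\bigl[\one\{A=S\}\,\PP(|g_{li}|>L_l\sigma_{li}\mid\cF_S)\bigr]\\
&=\PP(|g_{li}|>L_l\sigma_{li})\le e^{-L_l^2/2}.
\end{align*}
Property~2 follows because $0\le1-(D_l)_{ii}\le1$.

Given $\cF_S$, the vectors $z_1,\dots,z_J$ are independent. Applying Lemma~\ref{lem:clip} conditionally to each of them gives
\[
\Cov(\xi\mid\cF_S)=\sum_la_l^2\Cov(z_l\mid\cF_S)\succeq\sum_la_l^2D_{l,S}\Sigma_{l,S}D_{l,S}.
\]
Since $\xi\in\cX$ is independent of $U$, the risk bound and Lemma~\ref{lem:stop} yield
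\begin{equation}\label{eq:fixedV}
R\ge\sum_S\E\bigl[\one\{A=S\}\tr\Cov(B\xi\mid\cF_S)\bigr]
\ge\sum_la_l^2\,\E\tr(H_lV_lH_l^\top).
\end{equation}

\medskip\noindent\emph{Step 3: one tuple for all covariances.}
Consider all finite mixtures of the laws of $(A,D_1,W_1,\dots,D_J,W_J)$ constructed above, as $(V_1,\dots,V_J)$ ranges over $\cV^J$. Every such mixture has properties~1 and~2. Associate with it the tuple $M=(M_1,\dots,M_J)$, where $M_l=\E H_l^\top H_l$. These tuples form a convex set $\mathcal M$.

The function $F(M,V)=\sum_la_l^2\tr(M_lV_l)$ is bilinear. By \eqref{eq:fixedV}, $\inf_{M\in\mathcal M}F(M,V)\le R$ for every $V\in\cV^J$. The minimax theorem of \citet{sion} allows the infimum and supremum of a bilinear function on two finite-dimensional convex sets to be exchanged when one of the sets is compact. Hence
\[
\inf_{M\in\mathcal M}\ \sup_{V\in\cV^J}F(M,V)=\sup_{V\in\cV^J}\ \inf_{M\in\mathcal M}F(M,V)\le R .
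\]
A mixture that comes within $\varepsilon$ of the infimum has property~3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:na}]
We use the signs of a Gaussian vector as a prior, as in the rounding argument of \citet{nesterov}. Let $\gamma_v$, $v\in\cB$, and $\zeta_i$, $i\in[n]$, be independent standard normal variables. For a unit $i$ that belongs to a region, put
\[
g_i=\frac1{\sqrt{2k}}\sum_{v\in\cB:\,i\in v}\gamma_v+\frac{\zeta_i}{\sqrt2},\qquad x_i={\rm sign}(g_i).
\]
Such a unit lies in exactly $k$ blocks of $\cB$, so $g_i$ has variance one. Put $x_i=1$ on the free units.

Condition on the seed of a nonadaptive strategy. This fixes a set $A\in\cA^*$ and an estimator $f(x_A)$ of the total $\sum_ix_i$, and it leaves the prior unchanged.

Call $v\in\cB$ \emph{light} if $|A\cap v|<2k$. By \eqref{eq:saving}, the squared sizes of the light blocks sum to at least $h^2/2$. Let $Q$ be the set of maximal light blocks under inclusion. These blocks are disjoint. The squared sizes of all blocks contained in a given block $v$ sum to at most $|v|^2\sum_{s\ge0}2^s4^{-s}=2|v|^2$. Consequently,
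\[
\Lambda:=\sum_{v\in Q}|v|^2\ge h^2/4 .
\]

Define the centered Gaussian variable
\[
r=\sum_{v\in Q}|v|\Bigl(\gamma_v-\frac1{\sqrt k}\sum_{i\in A\cap v}\zeta_i\Bigr).
\]
Then $\Cov(r,g_i)=|v|/\sqrt{2k}$ if $i\in v\setminus A$ for some $v\in Q$, and $\Cov(r,g_i)=0$ otherwise. In particular, $r$ is independent of $x_A$, so $\E[rf(x_A)]=0$. Also,
\[
\E r^2=\sum_{v\in Q}|v|^2\Bigl(1+\frac{|A\cap v|}{k}\Bigr)\le3\Lambda .
\]
Regressing $r$ on $g_i$ gives $\E[r\,{\rm sign}(g_i)]=\sqrt{2/\pi}\,\Cov(r,g_i)$. Every $v\in Q$ satisfies $|v\setminus A|\ge|v|/2$, because $|v|\ge4k$. Hence
\[
\E\Bigl[r\Bigl(\sum_ix_i-f(x_A)\Bigr)\Bigr]
=\frac1{\sqrt{\pi k}}\sum_{v\in Q}|v|\,|v\setminus A|\ge\frac{\Lambda}{2\sqrt{\pi k}} .
\]
By the Cauchy--Schwarz inequality,
\[
\E\Bigl(\sum_ix_i-f(x_A)\Bigr)^2\ge\frac{\Lambda}{12\pi k}\ge\frac{h^2}{48\pi k}\ge\frac{h^2}{151k}.
\]
Average over the seed and divide by $n^2$. The worst-case risk is at least this average risk.
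\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ad}]
Fix $x\in[-1,1]^n$. For a block $u$, let $\mu_u$ be the mean of $x$ on $u$, and put $p_u=(3+\mu_u)/4\in[1/2,1]$. If $u$ has level less than $k$, write the means of its two halves as $\mu_u+\Delta_u$ and $\mu_u-\Delta_u$. Regions $m+1$ and $m+2$ are held in reserve.

\medskip\noindent\emph{First phase.}
Perform the following trial independently in each region $t=1,\dots,m$. Draw a level $j_t$ uniformly from $\{0,\dots,k-1\}$, and draw a block $u_t$ uniformly at that level. Observe $k$ units $i_1,\dots,i_k$ drawn uniformly from $u_t$ with replacement. \emph{Retain} the trial with probability $\prod_{s=1}^k\{(3+x_{i_s})/4\}$. Given $u_t$, the trial is thus retained with probability $p_{u_t}^k$. Put
\[
\rho_t=\tfrac18\,4^{-j_t}\,\one\{\text{trial $t$ is retained}\}.
\]
Let $\tau$ be the first $t$ with $\rho_1+\dots+\rho_t\ge1/2$. If there is no such $t$, put $\tau=m$ and say that the first phase \emph{fails}. In either case, since $\rho_t\le1/8$,
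\begin{equation}\label{eq:overshoot}
\sum_{t\le\tau}\rho_t\le\frac58 .
\end{equation}

\medskip\noindent\emph{Second phase.}
For each retained trial $t\le\tau$, form a pair from the two halves of $u_t$. If the first phase fails, form one more pair from the two reserve regions. In every pair, use an independent fair coin to choose one member to be \emph{skipped}. Observe all units outside the skipped sets. Estimate the population total by replacing the total of each skipped set with the total of its partner, and divide by $n$.

\medskip\noindent\emph{Feasibility.}
A skipped half of $u_t$ has level $j_t+1$ and contains at most $k$ observed units. It therefore contributes at least $4^{-(j_t+1)}/2=\rho_t$ to the left side of \eqref{eq:saving}. This proves feasibility when the first phase does not fail. When it fails, the two level-one blocks of the skipped reserve region are unobserved and contribute $1/4$ each.

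\medskip\noindent\emph{One trial.}
Put
\[
d_t=h2^{-j_t}\Delta_{u_t}\one\{\text{trial $t$ is retained}\}.
\]
For a retained trial, this is the difference between the totals of the two halves of $u_t$. Fix the region $t$. Let $Z_j$ be the average of $p_u^k$ over its blocks at level $j\le k$, and let $G_j$ be the average of $p_u^k\Delta_u^2$ over its blocks at level $j<k$. Then
\begin{equation}\label{eq:trial}
\E d_t^2=\frac{h^2}{k}\sum_{j=0}^{k-1}4^{-j}G_j,\qquad
\E\rho_t=\frac1{8k}\sum_{j=0}^{k-1}4^{-j}Z_j .
\end{equation}
For $0<p\le1$, the binomial theorem gives
\[
\frac{(p+\Delta/4)^k+(p-\Delta/4)^k}{2}
\ge p^k+\binom k2p^{k-2}\frac{\Delta^2}{16}
\ge p^k+\frac{k^2}{64}\,p^k\Delta^2 ,
\]
where we used $k\ge2$. Averaging over the blocks at level $j$ yields $G_j\le64k^{-2}(Z_{j+1}-Z_j)$. Since $Z_k\le1$ and $Z_0\ge2^{-k}$,
\[
\sum_{j=0}^{k-1}4^{-j}(Z_{j+1}-Z_j)
=3\sum_{j=0}^{k-1}4^{-j}Z_j+4\,(4^{-k}Z_k-Z_0)
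\le3\sum_{j=0}^{k-1}4^{-j}Z_j .
\]
Together with \eqref{eq:trial}, this shows that, whatever the values in the region,
\begin{equation}\label{eq:ratio}
\E d_t^2\le\frac{1536\,h^2}{k^2}\,\E\rho_t .
\end{equation}

\medskip\noindent\emph{The total error.}
The event $\{t\le\tau\}$ depends only on trials $1,\dots,t-1$, so it is independent of $(d_t,\rho_t)$. By \eqref{eq:ratio} and \eqref{eq:overshoot},
\[
\E\sum_{t\le\tau}d_t^2=\sum_{t=1}^m\PP(t\le\tau)\,\E d_t^2
\le\frac{1536\,h^2}{k^2}\,\E\sum_{t\le\tau}\rho_t\le\frac{960\,h^2}{k^2}.
\]
Each trial has $\rho_t=1/8$ with probability at least $2^{-k}/k$. Split the trials into four groups of size $2k^22^k$. If the first phase fails, some group has no such trial. Failure therefore has probability at most $4e^{-2k}\le k^{-2}$.

The error in the estimated total is the sum of the differences within the pairs, each multiplied by an independent fair sign. It has mean zero, and its cross terms vanish. The totals of the reserve regions differ by at most $2h$. The second moment of the error is thus at most $960h^2/k^2+4h^2/k^2$. Dividing by $n^2$ completes the proof.
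\end{proof}

\subsection{Technical Lemmas and Their Proofs}\label{sec:lemmas}

\begin{lemma}\label{lem:stop}
Run an adaptive strategy with seed $U$ on a random population $\xi\in\cX$. For each $S\subseteq[n]$, let $\cF_S$ be a $\sigma$-field for which $U$ and $(\xi_i)_{i\in S}$ are measurable. Then $\{A=S\}\in\cF_S$, and
\[
\E\|\hat\theta-B\xi\|^2\ge\sum_S\E\bigl[\one\{A=S\}\tr\Cov(B\xi\mid\cF_S)\bigr].
\]
\end{lemma}

\begin{proof}
Let $\xi^S\in\cX$ agree with $\xi$ on $S$ and vanish elsewhere. With the same seed, the runs on $\xi$ and $\xi^S$ coincide as long as no index outside $S$ is observed. Hence one run has sample $S$ if and only if the other does, and in that case their estimates agree. It follows that $\one\{A=S\}$ and $\hat\theta\,\one\{A=S\}$ are $\cF_S$-measurable. On $\{A=S\}$, the conditional mean squared error given $\cF_S$ is therefore at least $\tr\Cov(B\xi\mid\cF_S)$. Take expectations and sum over $S$.
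\end{proof}

The next lemma is a multivariate form of the Gaussian variance lower bound of \citet{cacoullos}.

\begin{lemma}\label{lem:clip}
Let $g\sim N(\mu,\Sigma)$, where $\Sigma$ may be singular. Let $z_i=[g_i]_{b_i}$ with $b_i\ge0$, and let $D$ be diagonal with $D_{ii}=\PP(|g_i|\le b_i)$. Then $\Cov(z)\succeq D\Sigma D$.
\end{lemma}

\begin{proof}
Suppose $\Sigma_{ii}>0$. Gaussian integration by parts gives $\Cov(z_i,g_i)=D_{ii}\Sigma_{ii}$. Regressing $g_j$ on $g_i$ then gives $\Cov(z_i,g_j)=D_{ii}\Sigma_{ij}$ for every $j$. If $\Sigma_{ii}=0$, both sides of the last identity vanish. Thus $\Cov(z,g)=D\Sigma$, and
\[
0\preceq\Cov(z-Dg)=\Cov(z)-D\Sigma D .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mult}
Let $H$ be a bounded random $q\times n$ matrix. Let $Y$ be a bounded random diagonal matrix, independent of $H$, with $\E Y_{ii}^2\le\eta$ for all $i$, where $\eta>0$. For every $x\in\cX$ there is $V\in\cV$ such that
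\[
\E\|HYx\|^2=\eta\,\E\tr(HVH^\top).
\]
In particular, $\E\|BYx\|^2\le\eta\Gamma$.
\end{lemma}

\begin{proof}
Take $V=\eta^{-1}\E[Yxx^\top Y]$. It is positive semidefinite and $V_{ii}\le x_i^2$, so $V\in\cV$. The identity follows from independence. The last claim is the case $H=B$.
\end{proof}

\subsection{Proofs of Theorems}

For a random vector $y$, write $\|y\|_{L^2}=(\E\|y\|^2)^{1/2}$. Suppose a bounded random matrix $W$ is supported on a random set $S$, and the law of $(S,W)$ does not depend on $x$. Then $\E(W\mid S)$ is also supported on $S$, and by Jensen's inequality it has no larger risk. In the next two proofs it therefore suffices to construct random weights of this kind.

\begin{proof}[Proof of Theorem~\ref{th:two}]
Fix $J\ge1$ and $\varepsilon>0$. Apply Proposition~\ref{pr:lin} with
\[
L_l=2l,\qquad a_l=\frac{2^{-l}}{2l},
\]
for which $\sum_la_lL_l<1$. Take two independent copies of the resulting tuple, and mark the second with primes. Put $D_0=0$, $W_0=H_0=0$ and $T_l=I-D_l$, and likewise for the second copy. With $\delta_l=e^{-2l^2}$, we have
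\begin{equation}\label{eq:T}
0\le(T_l)_{ii}\le1,\qquad\E(T_l)_{ii}^2\le\delta_l\qquad(0\le l\le J).
\end{equation}

Diagonal matrices commute, so
\[
T_{l-1}T'_{l-1}-T_lT'_l=(D_l-D_{l-1})T'_{l-1}+(D'_l-D'_{l-1})T_l .
\]
Summing over $l$ and using $T_0T'_0=I$ gives
\begin{equation}\label{eq:tele}
I=\sum_{l=1}^J\bigl\{(D_l-D_{l-1})T'_{l-1}+(D'_l-D'_{l-1})T_l\bigr\}+T_JT'_J .
\end{equation}
Define the weights
\[
W=\sum_{l=1}^J\bigl\{(W_l-W_{l-1})T'_{l-1}+(W'_l-W'_{l-1})T_l\bigr\}.
\]
Multiplying on the right by a diagonal matrix preserves zero columns, so $W$ is supported on $A\cup A'$. Multiply \eqref{eq:tele} on the left by $B$, subtract $W$ and sum by parts. This gives
\begin{equation}\label{eq:err}
B-W=\sum_{l=1}^JH_lY'_l+\sum_{l=1}^JH'_lY_l+BT_JT'_J ,
\end{equation}
where
\[
Y'_l=T'_{l-1}-T'_l,\quad Y_l=T_l-T_{l+1}\quad(l<J),
\qquad Y'_J=T'_{J-1},\quad Y_J=T_J .
\]

Fix $x\in\cX$. The matrix $Y'_l$ depends only on the second copy, so it is independent of $H_l$. Since $(s-t)^2\le s^2+t^2$ for $s,t\ge0$, \eqref{eq:T} gives
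\[
\E(Y'_l)_{ii}^2\le\eta_l:=\delta_{l-1}+\delta_l .
\]
Lemma~\ref{lem:mult} provides $V_l\in\cV$ with $\E\|H_lY'_lx\|^2=\eta_l\,\E\tr(H_lV_lH_l^\top)$. The triangle inequality, the Cauchy--Schwarz inequality and property~3 of Proposition~\ref{pr:lin} now give
\[
\Bigl\|\sum_{l=1}^JH_lY'_lx\Bigr\|_{L^2}
\le\sum_{l=1}^J\frac{\sqrt{\eta_l}}{a_l}\bigl\{a_l^2\,\E\tr(H_lV_lH_l^\top)\bigr\}^{1/2}
\le\Bigl(\sum_{l\ge1}\frac{\eta_l}{a_l^2}\Bigr)^{1/2}\sqrt{R+\varepsilon}.
\]
Similarly, $Y_l$ is independent of $H'_l$ and $\E(Y_l)_{ii}^2\le\eta_{l+1}$. The second sum in \eqref{eq:err} thus obeys the same bound with $\eta_{l+1}$ in place of $\eta_l$. The two series are
\begin{align*}
\sum_{l\ge1}4l^24^l\bigl(e^{-2(l-1)^2}+e^{-2l^2}\bigr)&=18.16\ldots+34.73\ldots+0.77\ldots+\cdots<54,\\
\sum_{l\ge1}4l^24^l\bigl(e^{-2l^2}+e^{-2(l+1)^2}\bigr)&=2.17\ldots+0.08\ldots+\cdots<2.3 .
\end{align*}
In each line, the terms not displayed sum to less than $10^{-3}$. Finally, $\E(T_JT'_J)_{ii}^2\le\delta_J^2$, so Lemma~\ref{lem:mult} gives $\|BT_JT'_Jx\|_{L^2}\le\delta_J\sqrt\Gamma$. Altogether,
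\[
\sup_{x\in\cX}\|(B-W)x\|_{L^2}\le\bigl(\sqrt{54}+\sqrt{2.3}\bigr)\sqrt{R+\varepsilon}+\delta_J\sqrt\Gamma .
\]
Since $(\sqrt{54}+\sqrt{2.3})^2<79$ and $R>0$, the risk is at most $80R$ when $J$ is large and $\varepsilon$ is small.

If the adaptive strategy is feasible for $\cA$, then $A\cup A'\in\cA^{(2)}$. Letting $R$ decrease to $\Rad(\cA)$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Fix $L,\varepsilon>0$ and take a feasible strategy with risk at most $R+\varepsilon$. Apply Proposition~\ref{pr:lin} with $J=1$, $L_1=L$ and $a_1=1/L$. The matrix $W_1$ is supported on a member of $\cA$, and
\[
B-W_1=H_1+B(I-D_1).
\]
For $x\in\cX$, property~3 with $V_1=xx^\top$ gives $\|H_1x\|_{L^2}\le L\sqrt{R+2\varepsilon}$. Property~2 and Lemma~\ref{lem:mult} give $\|B(I-D_1)x\|_{L^2}\le e^{-L^2/4}\sqrt\Gamma$. Letting $\varepsilon\to0$, we obtain
\[
\sqrt{\Rlin(\cA)}\le L\sqrt R+e^{-L^2/4}\sqrt\Gamma\qquad\text{for all }L>0 .
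\]
Recall that $R\le\Gamma$. If $0<R<\Gamma$, take $L^2=2\log(\Gamma/R)$. If $R=\Gamma$, let $L\to0$. If $R=0$, let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Suppose $[n]\notin\cA$. Apply Lemma~\ref{lem:stop} to a population $\xi$ of independent fair signs, with $\cF_S$ generated by $U$ and $(\xi_i)_{i\in S}$. For $S\ne[n]$, the conditional variance of the population mean is $(n-|S|)/n^2\ge n^{-2}$. Hence
\begin{equation}\label{eq:floor}
\Rad(\cA)\ge n^{-2}.
\end{equation}
Theorem~\ref{th:one} with $\Gamma=1$ now gives the upper bound. The middle inequality holds because $\Rna\le\Rlin$.

For the lower bound, take $k=\lfloor(\log n)/3\rfloor$. Then $k\ge6$ and $k\ge(\log n)/4$. Moreover,
\[
(m+2)h\le40k^34^k\le e^{3k}\le n .
\]
Here $40k^34^k\le e^{3k}$ holds at $k=6$, and it persists because $4(1+1/k)^3<e^3$ for $k\ge6$. The constraint $\cA^*$ is therefore defined, and it excludes $[n]$. By Propositions~\ref{pr:na} and~\ref{pr:ad},
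\[
\frac{\Rna(\cA^*)}{\Rad(\cA^*)}\ge\frac{k}{151\cdot964}\ge10^{-6}\log n .
\]
Finally, $\Rad(\cA^*)\le964/k^2\to0$ as $n\to\infty$, and \eqref{eq:floor} gives $\log n\ge\frac12\log\{1/\Rad(\cA^*)\}$. This proves the last claim.
\end{proof}

\subsection{Proofs of Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Subadditivity gives $\cA_\beta^{(2)}\subseteq\cA_{2\beta}$, so the first claim follows from Theorem~\ref{th:two}. If the adaptive strategy has expected cost at most $\beta$ on every population, the same is true on a population drawn from $\nu$. Hence $\E\,c(A\cup A')\le\E\,c(A)+\E\,c(A')\le2\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The family $\cA^*$ is closed under taking subsets. Define a cost that is $0$ on the empty set, $1$ on the nonempty members of $\cA^*$, and $2$ on all other sets. This cost is monotone and subadditive. For $\beta=1$ we have $\cA_{\alpha\beta}=\cA_\beta=\cA^*$. By the proof of Theorem~\ref{th:gap}, the ratio $\Rna(\cA^*)/\Rad(\cA^*)$ exceeds $C$ when $n$ is large.
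\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Let $\Pi=\Phi\Phi^+$ be the orthogonal projection onto the column space of $\Phi$, and put $B=\Pi/\sqrt n$. The excess loss of $\omega$ equals $\|\Phi\omega/\sqrt n-Bx\|^2$. The adaptive learner is thus a strategy for $Bx$ with risk at most $\varepsilon$. Theorem~\ref{th:two} gives a semilinear estimate $Wx$ with cost at most $2\beta$ and risk at most $80\varepsilon$. Output $\hat\omega=\sqrt n\,\Phi^+Wx$. Since $\Pi B=B$, its excess loss is $\|\Pi(Wx-Bx)\|^2\le\|Wx-Bx\|^2$.
\end{proof}

\end{document}
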